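# One Allocation for Goods and Chores: Two-Sided Max-Min Share Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one allocation can be fair both for an instance and for the instance obtained by reversing all signs. Consider $N$ agents with additive utilities of arbitrary signs. Suppose that each agent names an interval, and that she can partition the items into $N$ bundles whose utilities all lie in it. We prove that, for every $\varepsilon\in(0,1)$, some allocation brings all but $2^{O(1/\varepsilon)}$ agents within $\varepsilon r_i$ of their intervals, and the remaining agents within $(1+\varepsilon)r_i$. Here $r_i$ is the value of agent $i$'s best good plus the cost of her worst chore. The number of exceptions depends on neither the number of agents nor the number of items, and it must grow as $\varepsilon\to0$. In particular, all but constantly many agents can receive their max-min share up to an arbitrarily small fraction of $r_i$, for goods, chores and mixtures. For non-negative utilities we also determine, in terms of the two one-sided worst-case ratios, which pairs of ratios can always be guaranteed to every agent at once.

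## 1 Introduction

Aziz, Rauchecker, Schryen and Walsh [2016] pair each instance $I$ of goods with the instance $-I$ of chores obtained by negating the utilities. An allocation satisfies max-min share (MmS) fairness for $-I$ exactly when no agent's utility in $I$ exceeds her min-max share (mMS). They show that either of $I$ and $-I$ can have an MmS allocation while the other has none, and they approximate the two problems separately.

We ask whether *the same* allocation can serve both instances. This matters when we know how large each agent considers a task, but not whether she welcomes it. It also matters when a workload has both a floor and a ceiling. The question changes the problem, since an agent can no longer be satisfied by giving her better items than she asked for.

**Contributions.** We first consider guarantees for every agent. For $0<\alpha\le1\le\beta$, every non-negative instance has an allocation that is $\alpha$-approximate for $I$ and $\beta$-approximate for $-I$ if and only if each ratio can be guaranteed separately and $\beta\ge1+\alpha$ (Theorem 4.2). An obstruction persists for arbitrarily many agents (Proposition 4.3).

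Our main result is that such obstructions need only affect a constant number of agents (Theorem 5.7). If each agent has a target interval that she could meet against $N-1$ copies of herself, then all but $C(\varepsilon)$ agents can meet their targets simultaneously, up to error $\varepsilon r_i$. Utilities may have any signs, and agents may rank the items differently. For goods or chores, $r_i$ is the size of one item, however many items a bundle contains. The theorem is an existence result, and we do not analyse running time.

## 2 Related Work

The best published ratios known to us for any number of agents are $7/9$ for goods [Huang and Zhou, 2025] and $13/11$ for chores [Huang and Segal-Halevi, 2023]. The optimal ratios tend to $1$ as $N$ grows. Lin et al. [2026] prove this for goods and chores, and Feige and Grinberg [2026b] prove it independently for goods. Improving on Ezra and Garbuz [2026], Feige and Grinberg [2026a] give the exact share of goods to all but $O(\log^2N)$ agents.

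These results are the closest to ours. They bound utilities from one side, and they rely on the reduction to a common ranking of Bouveret and Lemaître [2016], which does not preserve two-sided bounds. The approximation results measure error against the whole share, which can be arbitrarily larger than one item. Our theorem is two-sided, measures error against one item, and allows mixed signs. For mixed signs, no positive fraction of the share can be guaranteed to everyone [Kulkarni et al., 2021]. Our theorem does not subsume the results above, since it allows both an error and exceptions.

We use several known ideas. Rounding with an error of one item goes back to Shmoys and Tardos [1993]. The parity argument in Lemma 5.2 is due to Eisenbrand and Shmonin [2006]. Lemma 5.5 uses the linear-dependence rounding of Beck and Fiala [1981]. Randomized forms of that rounding appear in Bansal [2019] and, for fair shares, in Ezra and Garbuz [2026]. Proposition 4.1 is a weighted relative of the linking theorem of Mendelsohn and Dulmage [1958].

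## 3 Definitions

An **instance** $I$ consists of a finite non-empty set $\mathcal M$ of items, agents $[N]$, and additive utilities $u_i:\mathcal M\to\mathbb R$. An **allocation** is a partition $(S_1,\dots,S_N)$ of $\mathcal M$, with empty bundles allowed.

**Definition 3.1.** Agent $i$'s shares and her **span** are
$$MmS_i=\max_S\min_{k}u_i(S_k),\qquad mMS_i=\min_S\max_k u_i(S_k),$$
$$r_i=\max\{0,\max_j u_i(j)\}-\min\{0,\min_j u_i(j)\}.$$

If $u_i\ge0$, then $r_i$ is the largest item value, and both $r_i$ and $MmS_i$ are at most $mMS_i$. Following Aziz et al., $\lambda^+$ is the largest $\alpha$ such that every non-negative instance has an allocation with $u_i(S_i)\ge\alpha\,MmS_i$ for all $i$. Likewise, $\lambda^-$ is the least $\beta$ for which $u_i(S_i)\le\beta\,mMS_i$ can always be achieved.

**Definition 3.2.** A closed interval $J$, possibly unbounded, is **attainable** for agent $i$ if some random bundle contains each item with probability $1/N$ and always has utility in $J$.

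An $N$-partition with all utilities in $J$ gives such a random bundle. So $[MmS_i,\infty)$ and $(-\infty,mMS_i]$ are always attainable. The interval $[MmS_i,mMS_i]$ is attainable whenever one partition is optimal for both objectives, as in the counterexamples of Aziz et al.

Products, quotients and inequalities of vectors in $\mathbb R^{\mathcal M}$ are taken itemwise. The **mass** of $x\ge0$ is $\sum_jx(j)$. We write $u_i(x)=\langle x,u_i\rangle$ and $\|f\|_x=\sum_jx(j)|f(j)|$.

## 4 Properties of Two-Sided Fairness

### 4.1 Combining Allocations of Goods and Chores

**Proposition 4.1.** *Let $I$ be non-negative and let $b_i-a_i\ge r_i$ for all $i$. Suppose that allocations $S^+$ and $S^-$ satisfy $u_i(S_i^+)\ge a_i$ and $u_i(S_i^-)\le b_i$ for all $i$. Then some allocation $S$ satisfies $a_i\le u_i(S_i)\le b_i$ for all $i$.*

*Proof.* Start with $S=S^-$. While some agent has $u_i(S_i)<a_i$, move an item of $S_i^+\setminus S_i$ to her. Her utility stays below $a_i+r_i\le b_i$, and no other utility rises. No item moves twice, so the process ends. ∎

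**Theorem 4.2.** *Let $0<\alpha\le1\le\beta$. Every non-negative instance has an allocation with $\alpha\,MmS_i\le u_i(S_i)\le\beta\,mMS_i$ for all $i$ if and only if*
$$\alpha\le\lambda^+,\qquad\beta\ge\lambda^-,\qquad\beta\ge1+\alpha.$$

*Proof.* Under these conditions, $\beta\,mMS_i-\alpha\,MmS_i\ge mMS_i\ge r_i$, so Proposition 4.1 applies.

The first two conditions are necessary by definition. If $\beta<1+\alpha$, choose $t\in(\beta-1,\alpha)$ and put $x=\min\{t,1-t\}$. Let two agents value three items at $(1,x,1-x)$ and $(x,1,1-x)$. All shares equal $1$. Up to order, the possible utility pairs are $(0,2)$, $(x,1)$, $(1,2-x)$ and $(1-x,1+x)$. None has both entries in $(t,1+t)\supset[\alpha,\beta]$. ∎

For example, the pairs $(1/2,3/2)$ and $(7/9,16/9)$ can be guaranteed, and in neither can one ratio be improved while keeping the other.

### 4.2 Non-existence for Many Agents

**Proposition 4.3.** *There are non-negative instances in which every agent has an attainable one-point target, with the following properties.*

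1. *For every even $N$, there is one in which every allocation leaves some agent at distance at least $r_i/2$ from her target.*
2. *For every $g\ge1$ there is an $\varepsilon>0$ such that, for every multiple $N$ of $2g$, there is one in which every allocation leaves at least $g$ agents at distance more than $\varepsilon r_i$.*

*Proof.* (1) Take $N$ red and $N/2$ blue items. One agent values red at $1/2$ and blue at $1$. The others value red at $1$ and blue at $0$. Everyone can form $N$ bundles of utility $1$. If the others all miss $1$ by less than $1/2$, each has exactly one red item. Then so does the first agent, who misses by at least $1/2$.

(2) Put $d=2g$. For each $t\in[d]$, take $N$ items of category $t$ and $N/d$ fillers of kind $t$. Choose $v_1,\dots,v_d\in(0,1/d)$ with $1,v_1,\dots,v_d$ linearly independent over $\mathbb Q$. Everyone values category $t$ at $v_t$. There are two kinds of agents.

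- The $N-g$ *hosts* value fillers at $0$ and have target $\sum_tv_t$. A host meets it exactly when she has one item of each category.
- The $g$ *guests* value a filler of kind $t$ at $1-dv_t$ and have target $1$. A guest meets it exactly when her bundle consists of one filler and $d$ items of the matching category.

Both targets are attainable. All utilities lie in a discrete set independent of $N$, so for small $\varepsilon$, being within $\varepsilon r_i$ means meeting the target exactly. If some guest does so, at most $N-d$ hosts do, and at least $g$ hosts fail. Otherwise all $g$ guests fail. ∎

## 5 Approximation for All but Constantly Many Agents

Fix $\varepsilon\in(0,1)$ and attainable intervals $J_i$. We scale so that every $r_i=1$. An agent with $r_i=0$ accepts any bundle, so we may give her any utility of span $1$ and the target $\mathbb R$. Put
$$L=\lceil2/\varepsilon\rceil,\quad A=2^{L+1}(L^2+L+1),\quad B=A(L+1)+1,\quad D=1024B^2+2,\quad\eta=\frac1{2640B^2}.$$

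We give each agent a lottery over boundedly many fractional bundles, most of which can be rounded with little error. Half of the agents then choose from their lotteries, while the other half absorb the resulting over- and under-allocation without changing their utilities. Finally, the two halves swap roles. The key point is that only boundedly many linear conditions obstruct absorption.

### 5.1 Bundles That Round Well

Call $y\ge0$ **$w$-narrow** for agent $i$ if it is a sum of non-negative vectors of integer mass, such that the ranges of $u_i$ on their supports lie in intervals of total length at most $w$.

**Lemma 5.1.** *Let $y_1,\dots,y_N\ge0$ sum to $\mathbf1$. Some allocation satisfies $|u_i(S_i)-u_i(y_i)|\le1$ for all $i$, and $|u_i(S_i)-u_i(y_i)|\le w$ whenever $y_i$ is $w$-narrow.*

*Proof.* For each agent, the sets $\{u_i>\theta\}$ and $\{u_i<-\theta\}$ with $\theta>0$ form a laminar family. By integrality of network flows [Budish et al., 2013, Theorem 1], there is an allocation in which $|S_i\cap T|$ is the floor or ceiling of $y_i(T)$ for every such set $T$. With $\delta_i(T)=|S_i\cap T|-y_i(T)$,
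$$u_i(S_i)-u_i(y_i)=\int_0^\infty\big(\delta_i(\{u_i>\theta\})-\delta_i(\{u_i<-\theta\})\big)\,d\theta.$$
Since $|\delta_i|\le1$ and the span is $1$, the first bound follows. If $y_i$ is narrow, then $y_i(T)$ is an integer, and so $\delta_i(T)=0$, unless the threshold of $T$ lies in one of the intervals. ∎

**Lemma 5.2.** *For each agent $i$ there are at most $A$ vectors $x_a\ge0$, with weights $m_a>0$, such that:*

1. *$\sum_am_a=N$ and $\sum_am_ax_a=\mathbf1$;*
2. *each $u_i(x_a)$ is within $1/L$ of $J_i$;*
3. *each $x_a$ is a sum of at most $L+1$ non-negative **pieces** of integer mass, and $u_i$ varies by at most $1/(L(L+1))$ on the support of each piece.*

*Proof.* Partition an interval of length $1$ containing the agent's item values into $L$ equal *levels*, and each level into $L+1$ equal *bands*. The *profile* of a vector lists its masses on the levels.

Consider distributions with mean $\mathbf1/N$ over vectors in $[0,1]^{\mathcal M}$ that have integral profile and utility in $J_i$. One exists by attainability. Averaging vectors of equal profile, we may assume that there is one vector per profile. There are finitely many profiles, so by compactness some distribution minimizes the expected squared Euclidean norm of the profile.

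Suppose that two distinct profiles in its support were congruent modulo $2$. Moving equal probability from their two vectors to the midpoint would keep all constraints and lower the objective. Hence the support has at most $2^L$ vectors.

Write such a vector as $x=\sum_bt_b\pi_b$. Here $b$ runs over the bands where $x$ has positive mass, and $\pi_b$ is the restriction of $x$ to $b$, scaled to mass $1$. Consider the polytope of coefficient vectors $t'\ge0$ that give the same profile and utility as $t$. By Carathéodory's theorem, $t$ is a convex combination of at most $L^2+L+1$ of its vertices.

The polytope has one equation per occupied level and one for utility. So a vertex has one positive coordinate in each occupied level, except that one level may have two. These two have an integer sum, and all other coordinates are integers. Rounding the two in opposite directions writes the vertex as a convex combination of at most two integral vectors. Each of these changes the utility by at most $1/L$.

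The resulting vectors are the $x_a$, and $m_a$ is $N$ times the probability of $x_a$. ∎

Let $K$ be a large number, fixed in Lemma 5.6, and assume $N\ge K$. For each agent define a **fallback** bundle by
$$m_0=\sum_a\min\{m_a,K\},\qquad x_0=\frac1{m_0}\sum_a\min\{m_a,K\}\,x_a.$$
Then $K\le m_0\le AK$. The agent's **types** are the fallback, with probability $p_0=m_0/N$, and the **regular** bundles $x_a$ with $m_a>K$, with probability $p_a=(m_a-K)/N$. Put $\omega_a=1/m_a$ for every type, including $a=0$. The probabilities sum to $1$, every type has utility within $1/L$ of $J_i$, and
$$\sum_ap_ax_a=\frac{\mathbf1}N,\qquad x_a\le\omega_a\le\frac1K,\qquad x_a\le Ax_0,\qquad p_a\omega_a\le p_0\omega_0=\frac1N.\tag{1}$$
We add a subscript $i$ when the agent needs to be named.

Regard each fallback as a single piece, and index the pieces of all types of all agents by $k$. Piece $x_k$ inherits $p_k$ and $\omega_k$ from its type, so $\sum_kp_k\omega_k\le B$. Let $V_k=\operatorname{span}\{\mathbf1,u_i\}$, where $i$ owns the piece. A **reshaping** of $x_k$ is a vector $y\ge0$, supported within the support of $x_k$, with $y-x_k\perp V_k$. Reshaping preserves mass, utility and narrowness.

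### 5.2 Absorbing Errors

**Lemma 5.3.** *Let $x\ge0$, and let $V\subseteq\mathbb R^{\mathcal M}$ be a subspace of dimension at most $d$. There are at most $d$ pairs $f_\ell\in V$, $g_\ell\in\mathbb R^{\mathcal M}$ with $\|f_\ell\|_x=1$ and $\|g_\ell\|_\infty\le1$, such that every $f\in V$ equals $\sum_\ell\langle xg_\ell,f\rangle f_\ell$ on the support of $x$.*

*Put $\nu=x\sum_\ell|f_\ell|$ and $Ph=\sum_\ell\langle xh,f_\ell\rangle g_\ell$. Then $\nu$ has mass at most $d$, and for all $f\in V$ and $h\in\mathbb R^{\mathcal M}$,*
$$x|f|\le\|f\|_x\,\nu,\qquad x(h-Ph)\perp V,\qquad\|Ph\|_\infty\le\langle\nu,|h|\rangle.\tag{2}$$

*Proof.* By Auerbach's lemma, every finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm $1$. Apply this to $V$ restricted to the support of $x$, with norm $\|\cdot\|_x$. By Hahn–Banach, the coordinate functionals have the form $\langle xg_\ell,\cdot\rangle$ with $\|g_\ell\|_\infty\le1$. Substituting the expansion of $f$ gives the first two claims in (2), and the third follows from the definition of $P$. ∎

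**Lemma 5.4.** *Suppose that a family of pieces has weights $s_k>0$ and vectors $0\le\hat y_k\le y_k$ satisfying*
$$\hat y_k\le\omega_k,\qquad\sum_ks_k\omega_k\le B,\qquad Y:=\sum_ks_ky_k\ge\tfrac14,\qquad\|f\|_{y_k}\le2\|f\|_{\hat y_k}\quad(f\in V_k).$$
*Then there is a subspace $W\subseteq\mathbb R^{\mathcal M}$ of dimension at most $D-2$ with the following property. For every $\Delta\perp W$ there are vectors $h_k$ with*
$$\sum_ks_ky_kh_k=\Delta,\qquad y_kh_k\perp V_k,\qquad\|h_k\|_\infty\le660B\|\Delta\|_\infty.$$

*Proof.* Take $f_{k\ell},g_{k\ell}$ from Lemma 5.3 for $\hat y_k$ and $V_k$. Put $w_{k\ell}=s_k\omega_k$, so that $\sum w_{k\ell}\le2B$. Define linear maps
$$(Fq)_{k\ell}=\langle y_kq,f_{k\ell}\rangle,\qquad Gc=\frac1Y\sum_{k,\ell}c_{k\ell}\,s_k\hat y_kg_{k\ell}.$$
They satisfy $\|Fq\|_\infty\le2\|q\|_\infty$ and $\|Gc\|_\infty\le4\sum w_{k\ell}|c_{k\ell}|$.

Thus the entries of $T=FG$ in column $k\ell$ have absolute value at most $8w_{k\ell}$. For the norm $\|c\|^2=\sum w_{k\ell}c_{k\ell}^2$, the squared Hilbert–Schmidt norm of $T$ is at most $64(2B)^2$. So at most $1024B^2=D-2$ singular values of $T$ exceed $1/2$. Hence $\|Tc\|\le\|c\|/2$ on a subspace $U$ of codimension at most $D-2$.

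The map $\mathrm{Id}-T$ is injective on $U$, so $(\mathrm{Id}-T)U$ has the same codimension as $U$. Let $W$ be the orthogonal complement of $\{\Delta:F(\Delta/Y)\in(\mathrm{Id}-T)U\}$. Then $\dim W\le D-2$.

Given $\Delta\perp W$, write $b=F(\Delta/Y)=c-Tc$ with $c\in U$. Then $\|c\|\le2\|b\|$ and $\|b\|_\infty\le8\|\Delta\|_\infty$. By Cauchy–Schwarz,
$$\sum w_{k\ell}|c_{k\ell}|\le4B\|b\|_\infty\le32B\|\Delta\|_\infty.$$
So $q=\Delta/Y+Gc$ satisfies $Fq=c$ and $\|q\|_\infty\le132B\|\Delta\|_\infty$. Set
$$h_k=q-\frac{\hat y_k}{y_k}\sum_\ell c_{k\ell}g_{k\ell},$$
reading $0/0$ as $0$. Then $\sum_ks_ky_kh_k=Yq-YGc=\Delta$. Since $c=Fq$, we also have $\|h_k\|_\infty\le5\|q\|_\infty$.

Finally, the expansion of $f\in V_k$ in Lemma 5.3 holds on the support of $y_k$ too, by the assumed norm inequality. Therefore $\langle y_kq,f\rangle=\sum_\ell c_{k\ell}\langle\hat y_kg_{k\ell},f\rangle$, which says that $y_kh_k\perp f$. ∎

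### 5.3 Choosing Types

A **choice** $s$ for a set $H$ of agents gives each $i\in H$ a probability vector $(s_{ia})_a$ on her types. Each piece inherits its weight $s_k$ from its type. An agent is **undecided** if her vector is not a unit vector. The next two lemmas are proved in the appendix.

**Lemma 5.5.** *Fix at most $D$ linear forms on choices for $H$, and put $R=D+1$. There is a random choice $s$, taking finitely many values, that always has at most $D$ undecided agents and agrees with $p$ on these forms. Moreover, let $Z=\sum s_{ia}z_{ia}$ and $\mu=\sum p_{ia}z_{ia}$, for any fixed coefficients $0\le z_{ia}\le b$. Then:*

- *(a) $\Pr[Z\ge t]\le(e\mu/t)^{t/(bR)}$ for $t>0$;*
- *(b) $\Pr[Z\le\mu/2]\le\exp(-\mu/(8bR))$;*
- *(c) $\mathbb E|Z-\mu|\le2\sqrt{bR}$, if $\mu\le1$ and $bR\le1$.*

**Lemma 5.6.** *There is a $K$, bounded by a polynomial in $B$, for which the following holds whenever $N\ge K$. Let $|H|\ge N/3$. Let $x_k'$ be reshapings of the pieces of $H$ with $x_k/2\le x_k'\le2x_k$ and $X:=\sum_kp_kx_k'\le1$. Let $W$ be a subspace of dimension at most $D-2$. Then there are a choice $s$ for $H$ and reshapings $y_k$ such that:*

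1. *at most $D$ agents are undecided, $\sum_ks_k\omega_k=\sum_kp_k\omega_k$, and $\sum_is_{i0}=\sum_ip_{i0}$;*
2. *$\Delta:=\sum_ks_ky_k-X$ satisfies $\Delta\perp W$ and $\|\Delta\|_\infty\le2B\eta$;*
3. *$\|f\|_{y_k}\le2\|f\|_{\min\{x_k',y_k\}}$ for all $k$ and all $f\in V_k$.*

**Theorem 5.7.** *For every $\varepsilon\in(0,1)$ there is an integer $C(\varepsilon)=2^{O(1/\varepsilon)}$ with the following property. Take any instance with additive utilities of arbitrary signs, and an attainable interval $J_i$ for each agent. Then some allocation satisfies*
$$\operatorname{dist}(u_i(S_i),J_i)\le\varepsilon r_i$$
*for all but at most $C(\varepsilon)$ agents, and $\operatorname{dist}(u_i(S_i),J_i)\le(1+\varepsilon)r_i$ for every agent.*

*Proof.* Put $C=\lceil AK+2D\rceil$. This is polynomially bounded in $B=2^{O(1/\varepsilon)}$. If $N<K$, apply Lemma 5.1 to $y_i=\mathbf1/N$, whose utility lies in $J_i$. Otherwise, split the agents into sets $H_1,H_2$, each of size at least $N/3$.

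*First phase.* Apply Lemma 5.4 to the pieces of $H_2$, with weights $p_k$ and $y_k=\hat y_k=x_k$, to obtain $W$. Apply Lemma 5.6 to $H_1$ with this $W$ and $x_k'=x_k$. This gives a choice $s$, reshapings $y_k$ and an error $\Delta$.

Let $H_2$ absorb $-\Delta$ by Lemma 5.4. Since $660B\cdot2B\eta=1/2$, its pieces become reshapings $x_k'=x_k(1+h_k)$ with $x_k/2\le x_k'\le2x_k$. Now
$$\sum_{k\text{ of }H_1}s_ky_k+\sum_{k\text{ of }H_2}p_kx_k'=\mathbf1.$$

*Second phase.* Consider the pieces of $H_1$ with $s_k>0$, and put $\hat y_k=\min\{x_k,y_k\}$. Their weighted sum is at least $1/3-2B\eta\ge1/4$. By parts 1 and 3 of Lemma 5.6, they meet the other hypotheses of Lemma 5.4, which gives a new subspace $W'$.

Apply Lemma 5.6 to $H_2$ with $W'$ and the reshapings $x_k'$, and let $H_1$ absorb the negative of the new error. Again all multipliers satisfy $\|h_k\|_\infty\le1/2$, so the results are reshapings.

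*Conclusion.* We now have a choice $s$ for all agents, and reshapings whose $s$-weighted sum is $\mathbf1$. Give each agent the weighted sum of her own reshaped pieces. Its utility is a convex combination of the utilities of her types, so it is within $1/L$ of $J_i$.

At most $2D$ agents are undecided. At most $\sum_is_{i0}=\sum_ip_{i0}\le AK$ have chosen the fallback. Every other agent has chosen a regular type, so her bundle is $1/L$-narrow. Lemma 5.1 leaves these agents within $2/L\le\varepsilon$ of their intervals, and everyone within $1+1/L$. ∎

By Proposition 4.3, we must have $C(\varepsilon)\ge1$ for $\varepsilon<1/2$, and $C(\varepsilon)\to\infty$ as $\varepsilon\to0$. Both remain true if we only consider large $N$.

## 6 Consequences for MmS Fairness

Taking $J_i=[MmS_i,\infty)$ or $J_i=[MmS_i,mMS_i]$ gives the following.

**Corollary 6.1.** *Let $\varepsilon\in(0,1)$, and let $I$ have additive utilities of arbitrary signs.*

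1. *Some allocation gives $u_i(S_i)\ge MmS_i-\varepsilon r_i$ to all but $C(\varepsilon)$ agents.*
2. *If each agent has a partition attaining both $MmS_i$ and $mMS_i$, then one allocation gives this guarantee to all but $C(\varepsilon)$ agents in $I$ and $-I$ simultaneously.*

*In both cases, the remaining agents lose at most $(1+\varepsilon)r_i$.*

For goods, we can remove the exceptions by adding constantly many bundles to the benchmark. Write $MmS_i^d$ for the share defined by partitions into $d$ bundles.

**Corollary 6.2.** *For $\varepsilon\in(0,1)$, every non-negative instance has an allocation with $u_i(S_i)\ge MmS_i^{N+C(\varepsilon)}-\varepsilon r_i$ for every agent.*

*Proof.* By the reduction of Bouveret and Lemaître [2016], we may assume that all agents rank the items alike. We may also assume that there are more than $C=C(\varepsilon)$ items, as otherwise the shares are zero.

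Set aside the best $C$ items. At least $N$ bundles of any $(N+C)$-partition avoid them, so each agent's share of the rest is at least $MmS_i^{N+C}$. Apply Corollary 6.1 to the rest. Give each exceptional agent one reserved item, which is worth at least her span on the rest. Assign any remaining reserved items arbitrarily. ∎

## 7 Conclusions

A single allocation can serve an instance and its negation. For non-negative utilities and guarantees to every agent, the only extra condition is $\beta\ge1+\alpha$. If a constant number of agents may be excused, attainable targets can be met up to an arbitrarily small fraction of the span, whatever the signs.

We leave two questions open. The first is the true growth of $C(\varepsilon)$, which we only show to be unbounded and at most exponential in $1/\varepsilon$. The second is whether the exceptions in the one-sided Corollary 6.1(1) disappear for large $N$. Proposition 4.3 rules this out only for two-sided targets.

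## Appendix

### A Proof of Lemma 5.5

Start at $s=p$. While at least $R$ agents are undecided, select $R$ of them and two positive coordinates of each. Transferring probability between these coordinates gives $R$ degrees of freedom. So some non-zero direction preserves all the linear forms.

The line in this direction meets the set of choices in a segment with $s$ in its interior. Jump to a random endpoint, preserving the mean. Each jump makes another coordinate zero for good, so the process ends.

For arbitrary real numbers $\zeta_{ia}$, put
$$\Phi(s)=\prod_i\Big(\sum_as_{ia}e^{\zeta_{ia}}\Big)^{1/R}.$$
Along each segment, $\Phi$ is a constant times the geometric mean of $R$ positive affine functions. It is therefore concave there, so $\mathbb E\Phi(s)\le\Phi(p)$. Jensen's inequality and $1+t\le e^t$ give
$$\mathbb E\exp\Big(\frac1R\sum s_{ia}\zeta_{ia}\Big)\le\exp\Big(\frac1R\sum p_{ia}(e^{\zeta_{ia}}-1)\Big).$$
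Taking $\zeta_{ia}=\theta z_{ia}/b$ and using convexity, we obtain for all real $\theta$
$$\mathbb E\exp\Big(\frac{\theta Z}{bR}\Big)\le\exp\Big(\frac\mu{bR}(e^\theta-1)\Big).$$
Parts (a) and (b) are the usual Chernoff consequences of this bound.

For (c), take $\theta=\pm\sqrt{bR}$ and use $e^\theta-1-\theta\le\theta^2$. This gives $\mathbb E\exp(|Z-\mu|/\sqrt{bR})\le2e$, and Jensen's inequality finishes the proof. ∎

### B Proof of Lemma 5.6

All sums are over the agents of $H$ or their pieces. We require $K\ge96R$. By (1), $X\ge1/6$.

Draw $s$ from Lemma 5.5, preserving $\sum s_k\omega_k$, $\sum s_{i0}$, and the inner products of $X_s:=\sum s_kx_k'$ with a basis of $W$. Then part 1 holds, $X_s-X\perp W$, and $X_s\le2B$.

Take $\nu_k$ and $P_k$ from Lemma 5.3 for $x_k'$ and $V_k+W$. Put $\bar\nu=\sum p_k\omega_k\nu_k$, which has mass at most $BD$. It is positive on every item, by (2) with $f=\mathbf1$. We will rescale the pieces item by item to restore the load $X$, and then repair each piece with $P_k$.

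**Step 1: each item has enough pieces that are cheap to rescale.** Fix an item $j$ and a threshold $\tau$. Call $k$ *cheap* if $\nu_k(j)\le\tau\bar\nu(j)$, and *costly* otherwise. By Markov's inequality,
$$\sum_{k\text{ costly}}p_k\omega_k\le1/\tau.\tag{3}$$
Split $X_s(j)=Z_{\rm cheap}+Z_{\rm costly}$ accordingly. Call $\tau$ *good* if $Z_{\rm costly}\le1/12$ and $Z_{\rm cheap}\ge1/\tau$.

We claim that there is a $\tau_0$, polynomially bounded in $B$ and independent of $K$, such that
$$\Pr[\tau\text{ is not good}]\le\tau^{-3}\qquad\text{for all }\tau\ge\tau_0.\tag{4}$$

Assume $\tau\ge(8eA)^2$. The sum $Z_{\rm costly}$ has coefficients at most $2/K$, and its value at $p$ is at most $2/\tau$ by (3). Lemma 5.5(a) gives
$$\Pr[Z_{\rm costly}>1/12]\le(24e/\tau)^{K/(24R)}\le(24e/\tau)^4.$$
For $Z_{\rm cheap}$, let $\Gamma=\{i\in H:x_{i0}(j)\le1/\tau\}$ and distinguish two cases.

*Case $|\Gamma|\ge N/\sqrt\tau$.* Consider the contribution of $\Gamma$ to $Z_{\rm cheap}$. Its coefficients are at most $2A/\tau$ by (1). Its value at $p$ is at least
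$$\frac1{2\sqrt\tau}-\frac2\tau\ge\frac1{4\sqrt\tau}\ge\frac2\tau.$$
Lemma 5.5(b) gives $\Pr[Z_{\rm cheap}<1/\tau]\le\exp(-\sqrt\tau/(64AR))$.

*Case $|\Gamma|<N/\sqrt\tau$.* Let $\Gamma'$ consist of $\Gamma$ and the agents whose fallback is costly. By (1) and (3), at most $N/\tau$ fallbacks are costly, so $|\Gamma'|\le2N/\sqrt\tau$. Every agent outside $\Gamma'$ contributes at least $s_{i0}/(2\tau)$ to $Z_{\rm cheap}$.

Since $\sum_is_{i0}=\sum_ip_{i0}\ge K/3$, the event $Z_{\rm cheap}<1/\tau$ forces
$$\sum_{i\in\Gamma'}s_{i0}\ge K/3-2\ge K/4.$$
At $p$, this sum is at most $2AK/\sqrt\tau$. By Lemma 5.5(a), the event has probability at most $(8eA/\sqrt\tau)^{K/(4R)}\le(8eA/\sqrt\tau)^{24}$.

Each of the three probability bounds is at most $\tau^{-3}/2$ once $\tau$ exceeds a suitable polynomial in $A$ and $R$. This proves (4). Enlarge $\tau_0$ if necessary so that $\tau_0\ge16BD/\eta$.

**Step 2: rescaling.** For each item $j$, let $\tau(j)$ be the first good threshold among $\tau_0,2\tau_0,4\tau_0,\dots$. It exists by (4), because $s$ takes finitely many values. At this threshold, put $\rho_k(j)=1$ for costly pieces, and
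$$\rho_k(j)=\frac{X(j)-Z_{\rm costly}}{Z_{\rm cheap}}$$
for cheap pieces. Then $\sum s_kx_k'\rho_k=X$ and $1/(24B)\le\rho_k(j)\le\tau(j)$. In particular, $|\rho_k(j)-1|\le\tau(j)$. We also have $|\rho_k(j)-1|\le\tau(j)\,|X_s(j)-X(j)|$.

Consequently, for every piece $k$,
$$\nu_k(j)\,|\rho_k(j)-1|\le\kappa(j)\,\bar\nu(j),\qquad\text{where }\kappa(j)=\begin{cases}\tau_0^2\,|X_s(j)-X(j)|&\text{if }\tau(j)=\tau_0,\\ \tau(j)^2&\text{otherwise.}\end{cases}$$
By Lemma 5.5(c) and (4),
$$\mathbb E\kappa(j)\le2\tau_0^2\sqrt{2R/K}+\sum_{t\ge0}\frac{(2^{t+1}\tau_0)^2}{(2^t\tau_0)^3}=2\tau_0^2\sqrt{2R/K}+\frac8{\tau_0}.$$
Set $K=\lceil32R\tau_0^4(BD/\eta)^2\rceil$. This is at least $96R$ and is polynomially bounded in $B$. Then $\mathbb E\kappa(j)\le\eta/(BD)$, so some outcome has $\langle\bar\nu,\kappa\rangle\le\eta$. Fix this outcome. For all pieces simultaneously,
$$\langle\nu_k,|\rho_k-1|\rangle\le\eta.\tag{5}$$

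**Step 3: repairing.** Put $y_k=x_k'\big(\rho_k-P_k(\rho_k-\mathbf1)\big)$. By (2) and (5),
$$\|P_k(\rho_k-\mathbf1)\|_\infty\le\eta\le\frac1{24B},\qquad y_k-x_k'\perp V_k+W.$$
Thus $y_k\ge0$, and $y_k$ is a reshaping. The error can be written in two ways:
$$\Delta=\sum_ks_k(y_k-x_k')+(X_s-X)=-\sum_ks_kx_k'\,P_k(\rho_k-\mathbf1).$$
The first expression shows that $\Delta\perp W$. The second shows that $\|\Delta\|_\infty\le2B\eta$. This proves part 2.

Finally, for $f\in V_k$, (2) and (5) give $\langle|y_k-x_k'|,|f|\rangle\le2\eta\|f\|_{x_k'}$. Hence
$$\|f\|_{y_k}\le(1+2\eta)\|f\|_{x_k'},\qquad\|f\|_{\min\{x_k',y_k\}}\ge(1-2\eta)\|f\|_{x_k'}.$$
As $\eta\le1/6$, part 3 follows. ∎
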